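# Hierarchical Concept Geometry on Irregular Taxonomies Emerges at the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchical geometry of word embeddings has been attributed to co-occurrence that decays with distance in a taxonomy. Existing proofs require a symmetric tree, whereas real taxonomies are irregular and are embedded in far fewer dimensions than they have words. We determine when the explanation holds for a random taxonomy of $n$ words embedded in dimension $d$. The answer depends on the mean branching factor $m$ and the per-edge decay factor $\rho$ of the kernel. If $m\rho^2>1$, concepts at depth $\ell$ become linearly readable at $d\asymp m^\ell$, and whitened concept vectors satisfy the parent–child orthogonality of Park et al. exactly in the limit. If $m\rho^2<1$, arbitrarily weak irregularity localizes the principal components. Linear regression on the embedding then fits no binary labeling of the vocabulary better than it fits coin flips, up to a factor $n^{o(1)}$. The dimension needed to read a broad concept thus jumps from a constant to $n^{1-o(1)}$.

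## 1 Introduction

Language models represent categories such as *animal* and *bird* by directions. Park et al. [1] found that these directions read out membership, and that the difference between a child's vector and its parent's is nearly orthogonal to the parent's. Nava and Wyart [2] proposed that this geometry comes from word statistics. They model co-occurrence as a decreasing function of distance in WordNet. On a perfect tree, they prove that the principal components (PCs) of the embedding include contrasts between sibling subtrees, with the dominant contrasts ordered from coarse to fine.

Two features of language lie outside that theorem. First, taxonomies are irregular. The proof uses the symmetry that exchanges sibling subtrees, and irregular trees are treated informally as perturbations. Second, an embedding keeps only the top $d$ eigenvectors of the matrix of the *whole* vocabulary. For co-occurrence to explain an *animal* direction, that direction must be among the few modes that survive truncation.

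We show that whether it survives is decided by a sharp threshold. The mechanism is a competition between broad concepts and small accidents of the tree. A concept with $h$ generations of descendants contains about $m^h$ words, which are typically $2h$ edges apart. Their collective contribution to the spectrum is therefore of order $(m\rho^2)^h$. When $m\rho^2>1$, this contribution dominates, and we recover both coarse-to-fine organization and the geometry of Park et al. without any symmetry.

When $m\rho^2<1$, the top of the spectrum belongs to small regions that happen to branch unusually often. Our main result is that the embedding is then nearly as localized as a $d$-dimensional space can be, for every $d$ simultaneously. This holds even if only one node in a million has an extra child. Decay of co-occurrence with distance is therefore not sufficient to produce low-dimensional hierarchical geometry.

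## 2 Related work

**Co-occurrence and embedding geometry.** Word2vec approximately factorizes a normalized co-occurrence matrix [3, 4]. Karkada et al. [5] bound the error of low-dimensional linear probes on lattices, and explain robustness by large collective eigenvalues. For hierarchies, the closest works are [2] and Storan et al. [6, App. D.5], who obtain a geometry resembling that of [1] for words at the leaves of uniformly splitting trees. Both use tree automorphisms. The implication from linear readability to hierarchical orthogonality is due to Park et al. [1]. We determine when co-occurrence supplies the readability.

**Correlations on trees.** The condition $m\rho^2>1$ is the Kesten–Stigum condition, familiar from broadcasting on trees [7, 8]. On balanced trees, it is known to separate bounded covariance spectra from power-law spectra [9, 10]. Those calculations use eigenvectors fixed by symmetry. On irregular trees, we find that the eigenvectors themselves undergo a transition.

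**Localization.** Rare regions govern spectral edges in many disordered systems, including trees [11] and sparse random graphs [12]. The role of the leaves of a finite tree is emphasized in [13]. Our proof adapts three ideas from this area: Combes–Thomas decay [14], Wegner-type control of eigenvalue accumulation [15], and decoupling by resampling [16]. Here the disorder is the discrete shape of the tree, the kernel has infinite range, and we need an $\ell^1$ bound on an entire spectral subspace.

## 3 Theory

### 3.1 From co-occurrence statistics to linear readouts

**Assumption 1 (Irregular taxonomy).** The taxonomy $T$ is a Galton–Watson tree with root $o$. Its offspring number $\xi$ is bounded, is not constant, and has mean $m>1$. The vocabulary $\mathcal S$ consists of the $n$ nodes of depth at most $L$.

We allow $\xi=0$, so leaves may occur at every depth. All results hold almost surely on the event that $T$ is infinite, where $n\asymp m^L$.

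Write $|v|$ for the depth of $v$. The concept $\mathcal S_v$ consists of $v$ and its descendants in $\mathcal S$, and $\mathbf 1_v$ is its indicator. We call $v$ *broad* if it has infinitely many descendants in $T$. A broad concept occupies a limiting fraction $\pi_v=\lim_L|\mathcal S_v|/n>0$ of the vocabulary.

**Assumption 2 (Kernel with a decay factor).** The normalized co-occurrence matrix is $M^\star_{ij}=f(\mathrm{dist}(i,j))$, where $f$ decreases strictly to zero. The decrements $\eta(r)=f(r)-f(r+1)$ satisfy $\eta(r+1)/\eta(r)\to\rho\in[0,1]$.

This is the model of [2], with a regularity condition on the tail. The exponential kernel $\alpha e^{-\beta r}$ has $\rho=e^{-\beta}$, a power law has $\rho=1$, and a Gaussian has $\rho=0$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M^\star$, with orthonormal eigenvectors $\phi_1,\phi_2,\dots$. Following [2, 4], word $i$ is embedded as $W_i=(\sqrt{\lambda_a}\,\phi_a(i))_{a\le d}$, omitting nonpositive modes. Every linear readout $i\mapsto\langle a,W_i\rangle$ lies in
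$$E_d=\operatorname{span}\{\phi_1,\dots,\phi_d\}.$$
Let $\Pi_d$ be the orthogonal projector onto $E_d$. Unmarked norms are Euclidean or operator norms. We study two observables:
$$R_d^2(v)=\frac{\|\Pi_d\mathbf 1_v\|^2}{|\mathcal S_v|},\qquad \mathcal N_d=\max_{0\ne x\in E_d}\frac{\|x\|_1^2}{\|x\|^2}.$$
The first is the fraction of a membership indicator explained by least squares. The second, which we call the *reach*, is the largest effective number of words on which a readout can be active. It equals $n$ if $E_d$ contains a vector of signs.

### 3.2 The threshold

**Theorem 1 (Threshold for linear concepts).** *Under Assumptions 1 and 2, suppose that $m\rho^2\ne1$ or that $f$ is exponential. For every broad $v$,*
$$\lim_{d\to\infty}\lim_{L\to\infty}R_d^2(v)=\chi:=\begin{cases}\dfrac{(m-1)(m\rho^2-1)}{(m\rho-1)^2},&m\rho^2>1,\\[2mm]0,&m\rho^2\le1.\end{cases}$$

Here and in Theorem 4, the inner limit may be read as either $\liminf$ or $\limsup$. The value $\chi$ is the same for all broad concepts, and depends on the offspring law only through its mean.

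### 3.3 Coarse-to-fine geometry above the threshold

For $\rho>0$, define the *graded indicator*
$$y_v(i)=\rho^{-(L-|i|)}\,\mathbf 1_v(i).$$
It is zero outside the concept, at least one inside it, and larger for more general words.

Let $V_\ell$ be the space of vectors whose value at $i$ depends only on $|i|$ and on the ancestor of $i$ at depth $\min(\ell,|i|)$. On a perfect tree, $V_\ell$ is spanned by the scaling modes of [2] and the wavelets rooted above depth $\ell$.

**Theorem 2 (Coarse-to-fine organization without symmetry).** *Suppose $m\rho^2>1$, and put $\kappa=\log(m\rho^2)/\log m$. There are constants $c,C>0$, depending on $T$ and $f$, such that the following hold for every $d$ and $\ell$ once $L$ is large enough.*

1. *The spectrum follows a power law: for $d\ge2$,*
$$c\,d^{-\kappa}\le\frac{\lambda_d}{n\,\eta(2L)}\le C\,d^{-\kappa}.$$
2. *Coarse concepts are represented: for every $v$ of depth $\ell$,*
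$$\|y_v-\Pi_dy_v\|^2\le C\,\frac{n}{m^\ell}\Big(\frac{m^\ell}{d}\Big)^{\kappa}.$$
3. *Fine contrasts are absent: every unit vector in $E_d$ lies within $C(\ell+1)(d/m^\ell)^\kappa$ of $V_\ell$.*

*For an exponential kernel, these bounds hold simultaneously for all $L$, all $\ell\le L$ and all $d\le cn$.*

**Interpretation.** Thresholding the readout $\Pi_dy_v$ at $1/2$ misclassifies at most $4\|y_v-\Pi_dy_v\|^2$ words. A typical broad concept at depth $\ell$ has about $n/m^\ell$ members, so it is classified accurately once $d\gg m^\ell$. Conversely, there are order $m^\ell$ such concepts and their graded indicators are orthogonal, so fewer dimensions cannot approximate most of them. Each additional level costs a factor $m$ in dimension. The value $\chi$ is below one for $\rho<1$ only because the readout is graded by depth.

### 3.4 Localization below the threshold

**Theorem 3 (Near-maximal localization).** *Suppose $m\rho^2<1$. There is a constant $C$ such that, for all large $L$ and all $1\le d\le n$,*
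$$d\le\mathcal N_d\le d\,n^{C/\log\log n}.$$
*Consequently, uniformly in $d$:*

1. *Every labeling $g:\mathcal S\to[-1,1]$ satisfies $\|\Pi_dg\|^2\le d\,n^{o(1)}$.*
2. *Every level $\ell\le L$ satisfies $\sum_{|v|=\ell}|\mathcal S_v|\,R_d^2(v)\le d\,n^{o(1)}$.*
3. *Every unit vector in $E_d$ has all but $\varepsilon$ of its squared norm on at most $d\,n^{o(1)}/\varepsilon$ words.*

**Interpretation.** Independent random signs satisfy $\mathbb E\|\Pi_dg\|^2=d$. By item 1, the labeling *animal versus plant* is fitted no better than these, up to the factor $n^{o(1)}$. By item 2, explaining a fixed fraction of any level of the taxonomy requires $d=n^{1-o(1)}$. The embedding thus saves almost no dimensions over one-hot encoding.

**Perfect trees are singular.** On a perfect $b$-ary tree with an exponential kernel and $b\rho^2<1$, a single PC already has reach $\mathcal N_1\ge cn/\log^3n$ (Proposition 2). Now give each node an extra child with a fixed probability, small enough that $m\rho^2<1$. Theorem 3 gives $\mathcal N_1=n^{o(1)}$. Below the threshold, large irregular trees therefore cannot be understood by perturbing symmetric ones.

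### 3.5 Parametric decay models

For the exponential kernel, Theorem 1 covers every parameter value: $\chi>0$ exactly when $m>e^{2\beta}$. The fit $\beta=1.235$ of [2] puts the threshold at $m\approx11.8$. The same work also fits a power law, for which $\chi=1$ at every $m>1$.

Both fits pass the alignment tests of [2] on 15-word subtrees. Extrapolated to a large taxonomy with $1<m<11.8$, they make opposite predictions. The global geometry is decided by the tail of $f$, which small subtrees do not measure.

### 3.6 Effect of noise

Above the threshold, the proofs use no spectral gap. All conclusions in which $L\to\infty$ at fixed $d$ remain valid after adding any symmetric matrix of norm $o(n\,\eta(2L))$ to $M^\star$, because it can be absorbed into the error term of Lemma 2. For an exponential kernel, this allows perturbations of norm $o(n^\kappa)$.

## 4 Consequences for concept vectors

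As in [1, 2], center and whiten the embeddings over the vocabulary, using a pseudoinverse if needed. Let $\mu_v$ be the mean whitened embedding of the words in $\mathcal S_v$. This is the isotropic form of the estimator of Park et al.

**Theorem 4 (Hierarchical orthogonality).** *Let $u$ and $v$ be broad. If $m\rho^2>1$, then*
$$\lim_{d\to\infty}\lim_{L\to\infty}\langle\mu_u,\mu_v\rangle=\begin{cases}\chi\,(1/\pi_v-1),&\mathcal S_u\subseteq\mathcal S_v,\\-\chi,&\mathcal S_u\cap\mathcal S_v=\emptyset.\end{cases}$$
*If $m\rho^2<1$, then $\|\mu_v\|\to0$ whenever $d\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.*

**Connection to previous work.** Above the threshold, let $u$ be a child of $v$ with $0<\pi_u<\pi_v<1$. Both $\mu_v$ and $\mu_u-\mu_v$ have positive limiting length, and
$$\cos(\mu_u-\mu_v,\mu_v)\longrightarrow0.$$
If the parent is replaced by a disjoint broad concept $v'$, then $\langle\mu_u-\mu_{v'},\mu_{v'}\rangle\to-\chi/\pi_{v'}<0$. This derives, for class means, both the orthogonality postulated in [1] and a displaced shuffled-parent baseline of the kind observed in [2]. Below the threshold, the concept vectors vanish.

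## 5 Limitations

The results are asymptotic, and the factor $n^{C/\log\log n}$ is not informative at present vocabulary sizes. They do not contradict the experiments of [2], which concern small subtrees at $d/n\approx0.17$. We assume bounded, independent branching, and treat $m\rho^2=1$ only for the exponential kernel.

Theorem 3 concerns the magnitude of linear readouts. It does not exclude recovering information from very small coordinates, through their signs or through nonlinear rescaling. Finally, we analyze spectral embeddings and make no claim about transformer training.

## 6 Conclusion

On an irregular taxonomy, co-occurrence produces low-dimensional hierarchical geometry when branching outpaces decay, in the sense that $m\rho^2>1$. Linear concepts, coarse-to-fine order and hierarchical orthogonality then hold together. Below the threshold, the leading PCs concentrate on a vanishing fraction of the vocabulary. The distributional account can therefore be tested by comparing the long-range decay of co-occurrence with the growth rate of the taxonomy.

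## A Preliminaries and proofs above the threshold

**Proof map.** Appendix A.1 collects branching estimates. Appendices A.2–A.4 prove all statements for $m\rho^2>1$. Appendix B proves all statements for $m\rho^2<1$. Appendix C treats the critical exponential kernel and the perfect tree.

**Assumption map.**

| Result | Main-text claim | Assumptions used |
|---|---|---|
| Lemma 2, A.3, A.4 | Theorem 2; Theorems 1 and 4 above the threshold | Bounded offspring; $m\rho^2>1$ |
| Lemmas 3–6, B.6 | Theorem 3; Theorems 1 and 4 below the threshold | Bounded, nonconstant offspring; $m\rho^2<1$ |
| Proposition 1 | Theorem 1 at the threshold | Exponential kernel; $m\rho^2=1$ |
| Proposition 2 | Perfect trees are singular | Perfect tree; exponential kernel |

We write $M$ for $M^\star$. Each node counts as its own ancestor and descendant. Constants $c,C>0$ may change from line to line.

Since $f(r)=\sum_{a\ge r}\eta(a)$, Assumption 2 gives $f(r)/\eta(r)\to1/(1-\rho)\in[1,\infty]$. Hence $f(r+1)/f(r)\to\rho$.

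### A.1 Branching estimates

Let $\Delta$ be the largest value of $\xi$ and let $p_\Delta=\mathbb P(\xi=\Delta)$. Irregularity means that $m<\Delta$.

Let $\mathbb T$ be the infinite rooted tree in which every node has $\Delta$ ordered children. Attach independent copies $\xi_u$ of $\xi$ to its nodes, and retain the edges from $u$ to its first $\xi_u$ children. Let $T^u$ be the tree grown from $u$ along retained edges, so that $T=T^o$. Let $Z_r(u)$ be the size of its $r$-th generation.

Denote the limit, supremum and infimum over $r$ of $Z_r(u)/m^r$ by $\omega_u$, $\overline\omega_u$ and $\underline\omega_u$. Almost surely, the limit exists and is positive whenever $T^u$ is infinite [17, Ch. I]. In that case $\underline\omega_u>0$ as well.

**Lemma 1 (Growth of subtrees).** *We have $\mathbb P(\overline\omega_u>t)\le Ce^{-ct}$. Almost surely when $T$ is infinite, for each $p\ge1$ there are constants such that, for all $j$,*
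$$\max_{|v|=j}\overline\omega_v\le C(j+1),\qquad\sum_{|v|=j}\overline\omega_v^{\,p}\le Cm^j,\qquad\#\{|v|=j:\underline\omega_v\ge c\}\ge cm^j,$$
*where $v$ ranges over $T$.*

*Proof.* Put $Y_r=Z_r(u)/m^r$. Hoeffding's lemma gives
$$\mathbb E[e^{tY_{r+1}}\mid Y_r]\le\exp\big((t+t^2\Delta^2m^{-r})Y_r\big).$$
Choose $t>0$ with $4t\Delta^2\sum_rm^{-r}\le1$ and iterate down to $r=0$. The coefficient stays below $2t$, so $\sup_r\mathbb Ee^{tY_r}\le e^{2t}$. Doob's inequality gives the tail bound. A union bound and Borel–Cantelli then give the bound on the maximum.

Given the first $j$ generations, the trees $T^v$ with $|v|=j$ are independent copies of $T$, and their number is of order $m^j$. By Chebyshev's inequality and Borel–Cantelli, the generation averages of $\overline\omega_v^{\,p}$ and of $\mathbf 1\{\underline\omega_v\ge c\}$ converge to their expectations. The second expectation is positive for small $c$. Every generation contains a broad node, so the constants can be adjusted to cover the finitely many remaining $j$. ∎

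### A.2 Reduction to a sum over concepts

For the rest of Appendix A, assume $\theta:=m\rho^2>1$. Define
$$K_j=\rho^{-2j}\sum_{|v|=j}y_vy_v^\top,\qquad K=\sum_{j=0}^LK_j.$$

**Lemma 2 (Universal form of the kernel).** *There are scalars $\nu_L\asymp\eta(2L)$ and vectors $z$, with entries depending only on depth, such that*
$$N:=M/\nu_L=K+zz^\top+\mathcal E,\qquad\|\mathcal E\|=o(m^L).$$
*If $\rho<1$, then $z$ is a fixed multiple of $y_o$. If $f$ is exponential, then $\mathcal E=0$.*

*Proof.* Put $k_i=L-|i|$, and let $g_{ij}$ be the depth of the lowest common ancestor of $i$ and $j$. Then
$$t_{ij}:=2L-\mathrm{dist}(i,j)=2g_{ij}+k_i+k_j.$$
Fix $\sigma\in(m^{-1/2},\rho)$. Suppose that $e_L(t)\to0$ for each fixed $t$, and that $|e_L(t)|\le C\sigma^{-t}$, with $e_L(t)=0$ for $t>2L$. We claim that the matrix $(e_L(t_{ij}))$ has norm $o(m^L)$.

Its entries with $g_{ij}=g$ form a block-diagonal matrix, with one block for each $\mathcal S_v$ with $|v|=g$. By Lemma 1, such a concept has at most $C(g+1)m^{L-g-k}$ nodes with $k_i=k$. The Frobenius norm of each block, divided by $m^L$, is therefore at most
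$$C(g+1)m^{-g}\Big(\sum_{k,k'\ge0}m^{-k-k'}e_L(2g+k+k')^2\Big)^{1/2}.$$
This tends to zero for each $g$ and is bounded by $C(g+1)(m\sigma^2)^{-g}$. Summing over $g$ proves the claim.

If $\rho<1$, apply the claim to $e_L(t)=f(2L-t)/f(2L)-\rho^{-t}$. The required bound holds because $f(r-1)/f(r)\le1/\sigma$ for all but finitely many $r$. Summing a geometric series gives
$$\rho^{-t_{ij}}=(1-\rho^2)K_{ij}+\rho^2y_o(i)y_o(j).\tag{1}$$
So we may take $\nu_L=(1-\rho^2)f(2L)$.

If $\rho=1$, apply the claim to
$$e_L(t)=\frac{f(2L-t)-f(2L)}{\eta(2L)}-t=\sum_{a=1}^t\Big(\frac{\eta(2L-a)}{\eta(2L)}-1\Big).$$
Take $\nu_L=2\eta(2L)$ and $b=f(2L)/\nu_L-1$, so that $b\to\infty$. Since $K_{ij}=g_{ij}+1$,
$$N_{ij}=K_{ij}+b+\tfrac12(k_i+k_j)+\tfrac12e_L(t_{ij}).$$
Set $z_i=\sqrt b+k_i/(2\sqrt b)$. This introduces an additional error of norm $\sum_ik_i^2/(4b)=O(m^L/b)$. ∎

### A.3 Proof of Theorem 2: coarse-to-fine organization

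**Item 1: the spectrum.** The vectors $y_v$ with $|v|=j$ have disjoint supports. The corresponding eigenvalues of $K_j$ satisfy
$$\underline\omega_v\,m^L\theta^{-j}\le\rho^{-2j}\|y_v\|^2\le C\,\overline\omega_v\,m^L\theta^{-j}.$$
Write $K_{>\ell}=\sum_{j>\ell}K_j$. Lemma 1 gives $\|K\|\le Cm^L$ and
$$\|K_{>\ell}\|\le C(\ell+1)m^L\theta^{-\ell}.\tag{2}$$
Since $K\succeq K_j$, at least $cm^j$ eigenvalues of $K$ are at least $cm^L\theta^{-j}$, for each $j\le L$.

For the upper bound, fix $p>1/\kappa$. Lemma 1 and the triangle inequality bound the Schatten $p$-norm of $K_{>\ell}$ by $Cm^L\theta^{-\ell}m^{\ell/p}$. So at most $m^\ell$ of its eigenvalues exceed $Cm^L\theta^{-\ell}$. The matrix $K-K_{>\ell}$ has rank at most $Cm^\ell$. As $\theta=m^\kappa$, these facts give
$$\lambda_d(K)\asymp m^Ld^{-\kappa}\qquad(d\le cm^L).$$
By Weyl's inequalities,
$$\lambda_d(N)\ge\lambda_d(K)-\|\mathcal E\|,\qquad\lambda_{d+1}(N)\le\lambda_d(K)+\|\mathcal E\|.\tag{3}$$
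This proves item 1.

**Item 2: coarse concepts.** Let $x=y_v-\Pi_dy_v$. Then $x\perp E_d$ and $\langle x,y_v\rangle=\|x\|^2$. Therefore
$$\rho^{-2\ell}\|x\|^4\le x^\top Kx\le\big(\lambda_{d+1}(N)+\|\mathcal E\|\big)\|x\|^2\le Cm^Ld^{-\kappa}\|x\|^2.$$
The claim follows from $\rho^{2\ell}=m^{\kappa\ell-\ell}$.

**Item 3: fine contrasts.** A unit vector in $E_d$ equals $Nx'$ for some $x'$ with $\|x'\|\le1/\lambda_d(N)$. The range of $K-K_{>\ell}+zz^\top$ lies in $V_\ell$. The distance to $V_\ell$ is thus at most $(\|K_{>\ell}\|+\|\mathcal E\|)/\lambda_d(N)$, and (2) and (3) finish the proof.

Large $L$ was needed only to absorb $\mathcal E$, which vanishes for exponential kernels. ∎

### A.4 Proof of Theorems 1 and 4 above the threshold

Let $s_a=\sum_{k\ge0}(m\rho^a)^{-k}$ for $a=0,1,2$. For fixed $v$, dominated convergence gives
$$\frac1n\sum_{i\in\mathcal S_v}y_v(i)^a\longrightarrow\pi_v\frac{s_a}{s_0},\qquad\pi_v=m^{-|v|}\frac{\omega_v}{\omega_o}.\tag{4}$$
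Summing the series shows that $s_1^2/(s_0s_2)=\chi$, and that $1-\chi=m(1-\rho)^2/(m\rho-1)^2$.

Put $\gamma=s_1/s_2$ and $e_v=\mathbf 1_v-\gamma y_v$. We claim that, for fixed $d$,
$$\|\Pi_de_v\|=o(\sqrt n).\tag{5}$$
If $\rho=1$, then $e_v=0$. Suppose $\rho<1$. Any two concepts are nested or disjoint, so (4) gives $\langle e_v,y_u\rangle=o(n)$ for every fixed $u$. By Lemma 2 and (2), for every $\ell$,
$$\limsup_L\,n^{-3/2}\|Ne_v\|\le C(\ell+1)\theta^{-\ell}.$$
Thus $\|Ne_v\|=o(n^{3/2})$. Since $\|\Pi_de_v\|\le\|Ne_v\|/\lambda_d(N)$, this proves (5).

Write $x\approx x'$ if $\lim_d\limsup_L\|x-x'\|/\sqrt n=0$. Item 2 of Theorem 2 and (5) give $\Pi_d\mathbf 1_v\approx\gamma y_v$. By (4), $\gamma^2\|y_v\|^2/|\mathcal S_v|\to\chi$. This proves Theorem 1 above the threshold.

For Theorem 4, let $H=I-\mathbf 1\mathbf 1^\top/n$, and let $\overline\Pi_d$ be the projector onto $HE_d$. The centered, whitened embeddings have Gram matrix $n\overline\Pi_d$. Hence
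$$\langle\mu_u,\mu_v\rangle=\frac{n\,\langle\overline\Pi_d\mathbf 1_u,\overline\Pi_d\mathbf 1_v\rangle}{|\mathcal S_u|\,|\mathcal S_v|}.\tag{6}$$
Decompose $\mathbf 1_v-\pi_v\mathbf 1=\gamma y+e$, where $y=y_v-\pi_vy_o$ and $e=e_v-\pi_ve_o$. By (4), both $\langle y,\mathbf 1\rangle$ and $\langle e,\mathbf 1\rangle$ are $o(n)$. So $y\approx Hy\approx H\Pi_dy$, and therefore $\overline\Pi_dy\approx y$.

If $\rho=1$, then $e=0$. If $\rho<1$, then (5) gives $\limsup_L\|\Pi_d\mathbf 1\|^2/n\le\chi<1$, so $\|Hx\|\ge c\|x\|$ on $E_d$. Also by (5), $|\langle e,Hx\rangle|\le o(\sqrt n)\|x\|$ on $E_d$. In both cases $\overline\Pi_de\approx0$.

It follows that $\overline\Pi_d\mathbf 1_v\approx\gamma(y_v-\pi_vy_o)$. By (4), the limit of (6) is
$$\chi\,\frac{\lim_L|\mathcal S_u\cap\mathcal S_v|/n-\pi_u\pi_v}{\pi_u\pi_v},$$
which is the stated value. ∎

## B Proof of localization below the threshold

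The plan is to delete about $d$ words so that the remaining matrix has norm below $\lambda_d$. Every vector in $E_d$ is then generated by sources on the deleted set, and we bound how far those sources spread. The main difficulty is that many more than $d$ regions might have eigenvalues just below $\lambda_d$. Lemma 4 rules this out by showing that changing one offspring number raises such an eigenvalue by a definite amount.

### B.1 Scales and a typical event

Throughout Appendix B, $m\rho^2<1$, $L$ is large, and constants depend only on $f$ and the offspring law. Fix $m'$ with $m<m'<\Delta$ and $m'\rho^2<1$. Then
$$(r+1)(m')^{r/2}f(r)\le Ce^{-cr}.\tag{7}$$
Set
$$s=\lceil\log L\rceil,\quad h=\lfloor L/s\rfloor,\quad\delta=e^{-s^3},\quad r_0=\lceil(\log s)^2\rceil,\quad k=\lfloor\sqrt s\rfloor.$$

Extend $M_{ij}=f(\mathrm{dist}(i,j))$ to $\mathbb T$. For finite $U\subset\mathbb T$, let $\Lambda(U)$ be the norm of its restriction to $U$. By Perron–Frobenius, this is the top eigenvalue, and it increases with $U$. Let $\Lambda_\circ\ge f(0)$ be its value on the perfect $\Delta$-ary tree of depth $k$. As an operator, $M$ still acts on $\mathbb R^{\mathcal S}$.

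Call $u\in\mathbb T$ *heavy* if $Z_{r_0}(u)>(m')^{r_0}$. By Lemma 1, this has probability at most $C\exp(-c(m'/m)^{r_0})\le e^{-s^{100}}$. Let $\mathcal G$ be the event that both of the following hold among the nodes of $\mathbb T$ of depth at most $L$.

- **(G1)** Every node has $\overline\omega_u\le L^2$.
- **(G2)** No set of $\lceil L/s^{12}\rceil$ heavy nodes, pairwise more than $2r_0$ apart, is connected when nodes within distance $5s^{10}$ are joined.

Nodes more than $2r_0$ apart are heavy independently. In a graph of maximum degree $D$, at most $D^{2t}$ connected sets of size $t$ contain a given vertex. Therefore
$$\mathbb P(\mathcal G^c)\le\Delta^{L+1}\Big[Ce^{-cL^2}+\big(e^{Cs^{10}-s^{100}}\big)^{L/s^{12}}\Big]\le e^{-Ls}.\tag{8}$$

Let $A_r$ be the indicator matrix of pairs at distance $r$. Let $b_a(U)$ be the largest number of nodes of $U$ lying exactly $a$ levels below a single node. The pairs $(i,j)$ in $U$ for which the $a$-th ancestor of $i$ is the $a'$-th ancestor of $j$ form rectangular blocks with disjoint row sets and disjoint column sets. Hence
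$$\|A_r|_U\|\le\sum_{a+a'=r}\sqrt{b_a(U)\,b_{a'}(U)}.\tag{9}$$
Let $M^{>R}$ keep only the entries at distance greater than $R$. On $\mathcal G$, (G1), (7) and (9) give
$$n\le CL^2m^L,\qquad\|M\|\le CL^2,\qquad\|M^{>R}\|\le CL^2e^{-cR}.\tag{10}$$

### B.2 A spectral gap away from heavy nodes

Let $U_j$ be the set of nodes of $\mathcal S$ at distance more than $s^2+js^4$ from every heavy node of $\mathcal S$.

**Lemma 3 (Gap).** *On $\mathcal G$, we have $\Lambda(U_0)\le(1-3/s)\Lambda_\circ$.*

*Proof.* Put $\alpha_0=1$, and define
$$\alpha_r=\Delta^{r/2}\big[2+(r-1)(1-1/\Delta)\big]\quad(r\ge1),\qquad F=\sum_{r\le r_0^2}f(r)\alpha_r.\tag{11}$$
On the perfect tree of depth $k$, the vector $\varphi_i=\Delta^{-|i|/2}$ has unit squared norm on each level. Counting paths by their number of upward steps gives $(A_r\varphi)_i=\alpha_r\varphi_i$ when $r\le|i|\le k-r$. Using $\varphi$ as a test vector,
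$$\Lambda_\circ\ge(1-2r_0^2/k)F.\tag{12}$$

No node of $U_0$ has a heavy ancestor within $s^2$ levels. So for $a\le s^2$ we have $b_a(U_0)\le\Delta^{r_0}(m')^a$, and $b_a(U_0)\le(m')^a$ if $r_0$ divides $a$.

Let $x$ be a unit vector supported on $U_0$, and let $1\le r\le r_0^2$. Define an isometry $V$ of $\ell^2(\mathbb T)$ by $(Vx)_i=\Delta^{-1/2}x_{\mathrm{parent}(i)}$ and $(Vx)_o=0$. Since $rr_0\le s^2$,
$$|\langle x,V^{rr_0}x\rangle|\le(m'/\Delta)^{rr_0/2}\le\tfrac12.$$
Consequently $1\le\|x-V^{rr_0}x\|\le r_0\|x-V^rx\|$. The contribution of ancestor–descendant pairs to $x^\top A_rx$ is therefore
$$2\Delta^{r/2}\langle x,V^rx\rangle=\Delta^{r/2}\big(2-\|x-V^rx\|^2\big)\le\Delta^{r/2}(2-r_0^{-2}).$$

The other pairs are joined by paths with $a\ge1$ steps up and $a'=r-a\ge1$ steps down. For each of these $r-1$ types, row sums are at most $(\Delta-1)\Delta^{a'-1}$ and column sums are at most $(\Delta-1)\Delta^{a-1}$. Each type thus has norm at most $(1-1/\Delta)\Delta^{r/2}$. Altogether,
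$$x^\top A_rx\le\alpha_r-\Delta^{r/2}r_0^{-2}\le\big(1-\tfrac12r_0^{-4}\big)\alpha_r.$$

By (7), (9) and (10), distances in $(r_0^2,s^2]$ contribute at most $C\Delta^{r_0}e^{-cr_0^2}$ to $x^\top Mx$, and larger distances contribute at most $CL^2e^{-cs^2}$. Also $F-f(0)\ge cF$, because $f(1)>0$. Hence $\Lambda(U_0)\le(1-cr_0^{-4})F$. Both $r_0^2/k$ and $1/s$ are $o(r_0^{-4})$, so (12) completes the proof. ∎

### B.3 Raising an eigenvalue by changing one node

The *block* of $u\in\mathbb T$ consists of generations $0,\dots,h$ of $T^u$. Let $X_u$ be the value of $\Lambda$ on this block. It depends only on the variables $\xi_j$ with $j$ fewer than $h$ levels below $u$. Let $X_u^+$ be the largest value of $X_u$ obtainable by resetting one of those variables to $\Delta$.

**Lemma 4 (Local improvement).** *On $\mathcal G$, suppose $U\subseteq\mathcal S$ has $\lambda:=\Lambda(U)\ge(1-1/s)\Lambda_\circ$. Then some node of $U$ has an ancestor $u$ with $X_u^+>\lambda+3\delta$.*

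*Proof.* **Step 1: decay.** Let $\psi$ be the unit Perron vector on $U$, extended by zero. Split the eigenvalue equation at distance $s^4$. By (10),
$$\lambda\,\|\psi|_{U_j}\|\le\Lambda(U_0)\,\|\psi|_{U_{j-1}}\|+CL^2e^{-cs^4}.$$
Lemma 3 gives $\Lambda(U_0)/\lambda\le1-1/s$. Iterating $s^5$ times shows that the part of $\psi$ farther than $s^{10}$ from the heavy nodes of $\mathcal S$ has norm at most $e^{-cs^4}$.

**Step 2: one cluster.** Group the heavy nodes of $\mathcal S$ into clusters by joining those within distance $4s^{10}$. In a cluster, choose a maximal subset with pairwise distances above $2r_0$. This subset is connected at range $5s^{10}$, so by (G2) it has at most $L/s^{12}$ elements. The cluster therefore has diameter at most $CL/s^2$, and its $s^2$-neighborhood has at most $e^{Cs^2}$ nodes.

The $s^{10}$-neighborhoods of distinct clusters are more than $2s^{10}$ apart. Restrict $\psi$ to their union, and discard the entries of $M$ between different neighborhoods. By Step 1 and (10), this lowers $\psi^\top M\psi$ by at most $e^{-cs^4}$. So the intersection $U'$ of $U$ with one neighborhood satisfies
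$$\lambda':=\Lambda(U')\ge\lambda-e^{-cs^4},\qquad\operatorname{diam}U'\le CL/s^2,\qquad|U'\setminus U_0|\le e^{Cs^2}.$$
Let $\psi'$ be the unit Perron vector on $U'$. We have $\lambda'\le\Lambda(U_0)+3\|M\|\,\|\psi'|_{U'\setminus U_0}\|$. Lemma 3 then gives $\|\psi'|_{U'\setminus U_0}\|\ge c/(sL^2)$. Hence $\psi'_i\ge e^{-Cs^2}$ for some $i\in U'$.

**Step 3: an extra child.** By (G1), $Z_r(i)\le L^2m^r<\Delta^r$ for some $r\le Cs$. So some $j\in T^i$, at most $Cs$ levels below $i$, has $\xi_j<\Delta$. Reset $\xi_j$ to $\Delta$. Walk from $i$ down to a new child of $j$, and let $i'$ be the first node of this walk outside $U'$.

By the eigenvalue equation, each step inside $U'$ multiplies $\psi'$ by at least $f(1)/\lambda'\ge c/L^2$. Therefore $\sum_{l\in U'}M_{i'l}\psi'_l\ge b$, where $b=e^{-Cs^2}$. Compress the kernel to the span of $\psi'$ and the coordinate vector at $i'$. The resulting matrix dominates $\begin{pmatrix}\lambda'&b\\b&0\end{pmatrix}$ entrywise, so
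$$\Lambda(U'\cup\{i'\})\ge\lambda'+\frac{b^2}{\lambda'+b}\ge\lambda-e^{-cs^4}+e^{-Cs^2}>\lambda+3\delta.$$

Let $u$ be the lowest common ancestor of $U'$. The nodes of $U'$, together with $i'$ and $j$, lie at most $CL/s^2+Cs<h$ levels below $u$. Thus $U'\cup\{i'\}$ is contained in the modified block of $u$. ∎

### B.4 Choosing the spectral level

Fix $d$ and put $p=d\,m^{-L}e^{C_1h}$, where $C_1$ is a large constant. Until Appendix B.6, assume $p\le e^{-h}$. Choose a deterministic quantile $\tau$ with
$$\mathbb P(X_u>\tau)\le p\le\mathbb P(X_u\ge\tau).$$
The first $k$ generations of a block form a perfect $\Delta$-ary tree with probability at least $p_\Delta^{\Delta^k}>e^{-h}$. Hence $\tau\ge\Lambda_\circ$.

**Lemma 5 (Counting).** *Outside an event of probability at most $2e^{-h}$, the conditions $\mathcal G$ and $Z_{L-2h}(o)\ge m^{L-3h}$ imply $\lambda_d\ge\tau-\delta$.*

*Proof.* From each node of $T$ at depth $L-2h$, follow first children in $\mathbb T$ for $h$ steps, reaching a node $u$. Count a success if $u\in T$ and $X_u\ge\tau$. Given the first $L-2h$ generations, these trials are independent, and each succeeds with probability at least $p_\Delta^hp$.

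If there are at least $m^{L-3h}$ trials and $C_1$ is large, the expected number of successes is at least $2de^h$. By Chebyshev's inequality, there are at least $d$ successes except with probability $2e^{-h}$.

The successful blocks lie in $\mathcal S$ and are more than $2h$ apart. Apply the min–max principle to their Perron vectors. By (10), $\lambda_d\ge\tau-CL^2e^{-ch}\ge\tau-\delta$. ∎

Call $u\in\mathbb T$ *marked* if $X_u^+>\tau$. Resetting $\xi_j$ produces the same law as conditioning on $\xi_j=\Delta$. A union bound over $j$ gives
$$p':=\mathbb P(u\text{ is marked})\le\Delta^hp/p_\Delta.\tag{13}$$
Let $G$ be the set of nodes of $\mathcal S$ with no marked ancestor. On $\mathcal G$,
$$\Lambda(G)\le\tau-3\delta.\tag{14}$$
Indeed, otherwise Lemma 4 would apply to $G$ and produce a marked ancestor of one of its nodes.

### B.5 Decoupling the marked regions

Let $\hat u$ be the ancestor $h$ levels above $u$, or the root if $|u|<h$. Define
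$$B=\bigcup_{u\in\mathcal S\text{ marked}}\mathcal S_{\hat u},\qquad Q=\mathcal S\setminus B\subseteq G.$$
For finite $U\subset\mathbb T$ and any $i\in\mathbb T$, define the path sum
$$\Gamma_U(i)=1+\sum_{j\ge1}(\tau-2\delta)^{-j}\sum_{i_1,\dots,i_j\in U}M_{ii_1}M_{i_1i_2}\cdots M_{i_{j-1}i_j},$$
and its truncation $\widetilde\Gamma_U=\min(\Gamma_U,\Delta^L)$. Both increase with $U$.

On $\mathcal G$, (10) and (14) give
$$\sum_{i\in\mathcal S}\Gamma_G(i)^2\le n\big(1+\|M\|/\delta\big)^2\le m^Le^{3s^3}.$$
In particular, $\widetilde\Gamma_Q=\Gamma_Q$ on $\mathcal S$ whenever $\mathcal G$ holds. Using (8) on the complement,
$$\mathbb E\sum_{i\in\mathcal S}\widetilde\Gamma_G(i)^2\le m^Le^{3s^3}+\Delta^{3L+1}e^{-Ls}\le m^Le^h.\tag{15}$$
The next lemma says that the rare set $B$ carries little more than its proportional share of this sum.

**Lemma 6 (Decoupling).** $\ \mathbb E\sum_{i\in B}\widetilde\Gamma_Q(i)^2\le d\,e^{Ch}$.

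*Proof.* Fix $u\in\mathbb T$ with $|u|\le L$. Let $G_u$ be $G$ with all descendants of $\hat u$ removed. If $u\in T$ is marked, then $Q\subseteq G_u\subseteq G$.

The set $G_u$ does not depend on the variables at descendants of $u$. To see this, take a node that is not a descendant of $\hat u$. Its membership in $G_u$ is determined by the blocks of its ancestors. Each such ancestor is either incomparable with $u$ or more than $h$ levels above it, so its block uses none of those variables. On the other hand, whether $u$ is marked depends only on those variables.

Let $i\in\mathbb T$ be a descendant of $\hat u$ with $|i|\le L$. We claim that
$$\mathbb E\big[\mathbf 1\{u,i\in T,\ u\text{ marked}\}\,\widetilde\Gamma_{G_u}(i)^2\big]\le p'p_\Delta^{-h}\,\mathbb E\big[\mathbf 1\{i\in T\}\,\widetilde\Gamma_{G_u}(i)^2\big].\tag{16}$$
If $i$ is not a descendant of $u$, the marking of $u$ is independent of the other factors, and (16) follows.

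Otherwise, $\{i\in T\}=\{u\in T\}\cap\{i\in T^u\}$. The event $\{i\in T^u\}$ requires the edges from $u$ to $i$ to be retained. These are independent events, each of probability at least $p_\Delta$, and only the first $h$ involve variables that affect the marking. So
$$\mathbb P(u\text{ marked},\ i\in T^u)\le p'p_\Delta^{-h}\,\mathbb P(i\in T^u).$$
The events in this inequality are independent of $\mathbf 1\{u\in T\}\widetilde\Gamma_{G_u}(i)^2$, which again gives (16).

Use $\widetilde\Gamma_Q\le\widetilde\Gamma_{G_u}$ on the left of (16) and $\widetilde\Gamma_{G_u}\le\widetilde\Gamma_G$ on the right. Then sum over $u$ and $i$. A given $i$ is a descendant of $\hat u$ for at most $(L+1)\Delta^{h+1}$ nodes $u$. By (13) and (15), the sum is at most $e^{Ch}p\,m^L\le d\,e^{C'h}$. ∎

### B.6 Proof of Theorem 3 and its consequences

Suppose that $\mathcal G$ holds and $\lambda_d\ge\tau-\delta$. Let $I_B$ and $I_Q$ be the coordinate projections onto $B$ and $Q$. Let $M^{-1}$ denote the inverse of $M$ on $E_d$, which has norm at most $(\tau-\delta)^{-1}$.

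For $x\in E_d$, iterate the identity $x=I_Bx+I_QM(M^{-1}x)$. Since $\Lambda(Q)\le\tau-3\delta$, the remainder tends to zero, and
$$x=\sum_{j\ge0}(I_QM)^jI_BM^{-j}x.$$
The matrix $M$ has nonnegative entries, and $(MI_Q)^j\mathbf 1\le(\tau-2\delta)^j\Gamma_Q$ entrywise. Therefore
$$\|x\|_1\le\sum_{j\ge0}\big\langle I_B(MI_Q)^j\mathbf 1,\,|M^{-j}x|\big\rangle\le\sum_{j\ge0}\Big(\frac{\tau-2\delta}{\tau-\delta}\Big)^j\|I_B\Gamma_Q\|\,\|x\|\le\frac\tau\delta\,\|I_B\Gamma_Q\|\,\|x\|.$$
Here $\tau\le\lambda_d+\delta\le CL^2$, so $\tau/\delta\le e^h$. Lemma 6 and Markov's inequality give $\|I_B\Gamma_Q\|^2\le de^{Ch}$ outside an event of probability $e^{-h}$. Hence $\mathcal N_d\le de^{Ch}$.

Apply this argument to the $O(L)$ powers of two $d$ for which $p\le e^{-h}$. The total exceptional probability is $O(Le^{-h})+e^{-Ls}$, which is summable in $L$. When $T$ is infinite, the population condition of Lemma 5 holds almost surely for all large $L$. Borel–Cantelli therefore gives the bound for all these $d$ and all large $L$.

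Monotonicity of $\mathcal N_d$ covers the intermediate dimensions. All remaining dimensions satisfy $d\ge m^Le^{-Ch}$, and for them $\mathcal N_d\le n$ suffices. Since $h=O(\log n/\log\log n)$, the upper bound follows.

**Items 1–3 and the lower bound.** If $|g|\le1$ and $x=\Pi_dg$, then
$$\|x\|^2=\langle x,g\rangle\le\|x\|_1\le\sqrt{\mathcal N_d}\,\|x\|.$$
Thus $\|\Pi_dg\|^2\le\mathcal N_d$, which is item 1. Averaging over independent random signs gives $d\le\mathcal N_d$. Averaging over $g=\sum_{|v|=\ell}\pm\mathbf 1_v$ gives item 2. For item 3, the coordinates of a unit vector $x$ with absolute value below $\varepsilon/\|x\|_1$ carry squared norm at most $\varepsilon$, and at most $\|x\|_1^2/\varepsilon$ coordinates remain. ∎

**Theorems 1 and 4 below the threshold.** Suppose $\mathcal N_d=o(n)$ and $v$ is broad. Then $R_d^2(v)\le\mathcal N_d/|\mathcal S_v|\to0$. For $x\in E_d$,
$$\|Hx\|^2\ge(1-\mathcal N_d/n)\|x\|^2,\qquad|\langle\mathbf 1_v,Hx\rangle|\le\|x\|_1.$$
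So $\|\overline\Pi_d\mathbf 1_v\|^2=o(n)$, and (6) gives $\|\mu_v\|\to0$. ∎

## C Two results for the exponential kernel

Let $f(r)=\alpha\rho^r$ with $0<\rho<1$. Define $(Dx)_i=x_{\mathrm{parent}(i)}$ and $(Dx)_o=0$. The column of $(I-\rho D)^{-1}$ indexed by $v$ is $q_v(i)=\rho^{|i|-|v|}\mathbf 1_v(i)$. Identity (1) holds on every tree, and can be rewritten as
$$M=\alpha\,q_oq_o^\top+\alpha(1-\rho^2)\sum_{v\ne o}q_vq_v^\top.\tag{17}$$

### C.1 The critical case

**Proposition 1.** *If $m\rho^2=1$ and $d=o(n)$, then $\mathcal N_d=o(n)$. Hence $R_d^2(v)\to0$ for every broad $v$.*

*Proof.* Fix an integer $t$. By Lemma 1, at least $cm^{L-t}$ nodes at depth $L-t$ satisfy
$$\|q_v\|^2=\sum_{r\le t}Z_r(v)m^{-r}\ge ct.$$
Their vectors have disjoint supports. Since $t$ is arbitrary, (17) gives $\lambda_d\to\infty$.

Equation (17) also gives $\alpha M^{-1}\succeq(I-\rho D)^\top(I-\rho D)$. For a unit vector $x\in E_d$, it follows that
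$$\big\|(I-\rho D)|x|\big\|\le\|(I-\rho D)x\|\le\sqrt{\alpha/\lambda_d}.$$

Put $\zeta_r=(\rho D^\top)^r\mathbf 1$. Its value at $v$ is $\rho^rZ_r(v)\le m^{r/2}\overline\omega_v$ if $|v|\le L-r$, and zero otherwise. Lemma 1 gives $\langle\zeta_r,\zeta_{r'}\rangle\le Cn\,m^{-|r-r'|/2}$. Consequently,
$$\Big\|\frac1t\sum_{r<t}\zeta_r\Big\|\le C\sqrt{\frac nt},\qquad\langle\zeta_r-\zeta_{r+1},|x|\rangle=\langle\zeta_r,(I-\rho D)|x|\rangle\le C\sqrt{\frac n{\lambda_d}}.$$
Telescoping and averaging over $r<t$ gives
$$\|x\|_1=\langle\zeta_0,|x|\rangle\le C\sqrt n\,\big(t^{-1/2}+t\lambda_d^{-1/2}\big).$$
Let $L\to\infty$ and then $t\to\infty$. ∎

This completes the proof of Theorem 1.

### C.2 Comparison with a perfect tree

**Proposition 2.** *On the perfect $b$-ary tree of depth $L\ge2$, with $b\ge2$ and $b\rho^2<1$, we have $\mathcal N_1\ge cn/L^3$.*

*Proof.* The Perron vector is constant on levels. Write $\phi_1(i)=c_{|i|}b^{-|i|/2}$, where $c_\ell>0$ and $\sum_\ell c_\ell^2=1$. Put $t=\rho\sqrt b$.

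With $\alpha_r$ as in (11) for $\Delta=b$, the Schur test with weights $b^{-|i|/2}$ gives
$$\lambda_1\le\sum_{r\ge0}f(r)\alpha_r=\frac{\alpha(1-\rho^2)}{(1-t)^2}.$$
Inverting (17), the eigenvalue equation at depths $1\le\ell\le L-1$ becomes
$$(1+t^2)c_\ell-t(c_{\ell-1}+c_{\ell+1})=\frac{\alpha(1-\rho^2)}{\lambda_1}\,c_\ell\ge(1-t)^2c_\ell.$$
The sequence $(c_\ell)$ is therefore concave. Since it is also positive,
$$c_{L-1}\ge\frac{\max_\ell c_\ell}{L}\ge\frac1{L\sqrt{L+1}}.$$
Hence $\|\phi_1\|_1^2\ge b^{L-1}c_{L-1}^2\ge cn/L^3$. ∎
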